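# Structured Nonlinear ICA under Coloured Noise: Generic Nonlinear Signals Are Prime

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured nonlinear ICA is known to be identifiable under additive noise of unknown distribution, provided the noise is independent across time or space. We prove identifiability without this independence. The noise may combine finitely many filtered heavy-tailed sources, a Gaussian process of unknown covariance, and a light-tailed remainder with no structure at all. We show that only one ambiguity is possible, namely that the remainder contains a second signal as a factor. This cannot happen if the remainder is absent, is smaller than the signal, or has shorter memory. The results rest on a theorem about stationary processes: for mixing sources with positive densities and dependent neighbours, and for almost every bounded mixing function with at least two outputs, the Laplace transform of the signal is a prime element of a ring of entire functions. For Markov sources we give an explicit criterion. It also follows that a noisy sum of any finite number of such signals decomposes uniquely, even from a single sensor.

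## 1 Introduction

Nonlinear independent component analysis (ICA) asks when latent components can be recovered from an unknown nonlinear mixture. For i.i.d. data they cannot (Hyvärinen and Pajunen, 1999), but temporal dependence makes recovery possible (Hyvärinen and Morioka, 2017; Schell and Oberhauser, 2023). Hälvä et al. (2021) introduced Structured Nonlinear ICA (SNICA), which covers temporal and spatial dependence alike. They showed that this dependence also allows additive noise of unknown distribution to be removed.

Their argument requires white noise, so that all dependence in the data can be attributed to the signal. Real noise rarely satisfies this. Sensors drift, artefacts persist, errors in neighbouring pixels are related, and filtering makes white noise coloured. Once both signal and noise are dependent, it is unclear what distinguishes them. There is also an obvious obstruction: if the noise contains a second signal, the two can be exchanged.

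In this paper we show that, in a precise algebraic sense, this is the only obstruction. The Laplace transform of the data is the product of those of the signal and the noise. Our first contribution is to prove that the transform of a mixing, non-degenerate signal is *prime*: if it divides a product, it divides one of the factors. A competing model therefore cannot assign part of the signal to its noise. It must take all of the signal or none of it.

Our second contribution is the resulting identifiability theory. It allows noise that is non-Gaussian, nonstationary, stronger than the signal and of longer memory, with unknown numbers of sources, filters and distributions. It also gives unique decomposition of sums of signals, with no restriction on their number relative to the number of sensors.

Third, we show that the non-degeneracy condition is the typical case. For each fixed law of the sources, under mild conditions, it holds for almost every bounded mixing function. No Markov property, parametric form or dimension reduction is needed. Nonlinearity helps here, since a linear mixture of independent sources has a transform that factorizes.

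## 2 Background

In SNICA one observes

$$x_t=z_t+\varepsilon_t,\qquad z_t=f(s_t)\in\mathbb R^M. \tag{1}$$

The components $s^{(1)},\dots,s^{(N)}$ are independent processes, $s_t$ has as support a product $S$ of intervals, and $\varepsilon$ is independent of $s$. Hälvä et al. (2021) identify this model in two steps.

Their Theorem 1 extends results of Gassiat et al. (2020, 2022). It recovers the law of $z$ up to translation when the $\varepsilon_t$ are i.i.d., under conditions (A1)–(A3) on tails, non-degeneracy and non-Gaussianity. Each zero of the transform of white noise is caused by a single site, and (A2) says that the signal has no such zeros. This distinction disappears for coloured noise.

Their Theorem 2 demixes the noise-free signal. We use the following special case.

- **(B)** The map $f$ is a $C^2$ diffeomorphism from $S$ onto a $C^2$ manifold in $\mathbb R^M$. For some $t_1\ne t_2$, each pair $(s^{(i)}_{t_1},s^{(i)}_{t_2})$ has a positive $C^2$ density $\pi_i(a,b)$. The function $\partial_a\partial_b\log\pi_i$ has no zero, and is not of the form $c\,\alpha(a)\alpha(b)$ on any nonempty open set.

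Under (B), the law of $z$ determines $f^{-1}$ up to permutation and coordinate-wise transformations. This step does not involve the noise, so our task is to replace the first one.

## 3 Definition of SNICA with coloured noise

### 3.1 The noise model

The index set is $\mathbb Z^d$, with $d=1$ for time series. We call a process $y$ *light-tailed* if $\sup_t\mathbb E e^{r|y_t|}<\infty$ for all $r>0$. In (1) we take

$$\varepsilon=\delta+\gamma+\xi, \tag{2}$$

with three independent terms. Any of them may be zero, and none needs to be stationary.

**Linear noise $\delta$.** Fix $p\in[0,1]$, the same for all models being compared. Write $\ell^p$ for the $p$-summable sequences on $\mathbb Z^d$, and $\ell^0$ for the finitely supported ones. The process $\delta$ is a finite sum of independent processes of the form

$$t\mapsto\sum_k A_{t-k}\,\eta_k .$$

Here $A$ is an $\ell^p$ sequence of $M\times K$ matrices and $\sup_k\mathbb E|\eta_k|^p<\infty$, which is no condition when $p=0$. For each term, one of the following holds:

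1. $K<M$, and $\eta$ has arbitrary dependence;
2. $K$ is arbitrary, and the vectors $\eta_k$ are independent.

With $p=0$ this includes white noise of arbitrary law. For $M\ge2$ it also includes independent sensor noises of arbitrary law and memory. With $p>0$ it includes stable vector ARMA noise and, for $M\ge2$, convolutive mixtures of any finite number of independent scalar artefacts.

**Infinitely divisible noise $\gamma$.** This is a light-tailed process with infinitely divisible finite-dimensional laws. Every Gaussian process with bounded means and variances qualifies.

**Remainder $\xi$.** This is an arbitrary light-tailed process.

### 3.2 Transforms and divisibility

Let $E$ be the space of finitely supported sequences $u=(u_t)$ in $\mathbb C^M$. For a finite set $B\subset\mathbb Z^d$, let $E_B$ be the subspace of sequences supported in $B$. For light-tailed $y$, put

$$\Phi_y(u)=\mathbb E e^{\langle u,y\rangle},\qquad \langle u,y\rangle=\sum_t u_t^\top y_t .$$

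Let $\mathcal O$ be the ring of functions on $E$ that are entire on every $E_B$. It has no zero divisors. We write $F\mid G$ if $G=F\Psi$ for some $\Psi\in\mathcal O$. A function $F$ is *prime* if it has a zero and $F\mid G_1G_2$ implies $F\mid G_1$ or $F\mid G_2$.

## 4 Identifiability

We first prove primality, then derive identifiability from it, and finally verify the assumptions for SNICA. All proofs are in the Appendix.

### 4.1 Primality of the signal

We call a stationary process $z$ *regular* if it satisfies the following assumptions.

- **(C1) [Tails]** For some $\rho<3$ and $C$, we have $\mathbb E e^{r|z_0|}\le Ce^{Cr^\rho}$ for all $r>0$.
- **(C2) [Mixing]** There are lags $\tau_n$ such that, for every finite $B$, the pair $(z_B,z_{B+\tau_n})$ converges in law to two independent copies of $z_B$.
- **(C3) [Non-degeneracy]** The set
$$\Sigma=\big\{u\in E:\ \mathbb E e^{\langle u,z\rangle}=0\ \text{ and }\ \mathbb E[z_te^{\langle u,z\rangle}]=0\text{ for all }t\big\}$$
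has codimension at least three. That is, each $u\in\Sigma$ is isolated in $\Sigma\cap(u+\Lambda)$ for some three-dimensional complex subspace $\Lambda\subset E$. The set may be empty.
- **(C4) [Non-Gaussianity]** For every nonzero real $h\in\ell^1$, the variable $\langle h,z\rangle$ is not constant, and its law has no nondegenerate Gaussian convolution factor.

**Theorem 1.** *If $z$ is regular, then $\Phi_z$ is prime.*

The proof is geometric. By mixing, $\Phi_z$ is nearly a product when its argument consists of two distant pieces. The zero set of a product contains two crossing sheets, and a crossing remains connected under small perturbations. Hence any two zeros of $\Phi_z$ can be joined within the zero set, by a detour through distant sites. Two different irreducible components would then have to meet in codimension two, which (C3) forbids.

### 4.2 Identifiability with coloured noise of unknown distribution

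Consider the following conditions on the remainder. In the third, $(t_n)$ is a fixed sequence of lags and $c_n$ is the largest absolute entry of $\operatorname{Cov}(z_0,z_{t_n})$.

- **(R1) [Absent]** $\xi=0$.
- **(R2) [Smaller]** $\operatorname{diam}\operatorname{supp}\xi_0<\operatorname{diam}\operatorname{supp}z_0<\infty$.
- **(R3) [Shorter memory]** The signal is bounded, $c_n>0$, and for every finite $B$,
$$\|\mathbb E[z_{t_n}\mid z_B]-\mathbb Ez_{t_n}\|_{L^\infty}=O(c_n),\qquad \|\mathbb E[\xi_{t_n}\mid\xi_B]-\mathbb E\xi_{t_n}\|_{L^2}=o(c_n).$$

None of these restricts the size or memory of $\delta$ and $\gamma$.

**Theorem 2.** *Let $z,\tilde z$ be regular and let $\varepsilon,\tilde\varepsilon$ be of the form (2), independent of the respective signals. If $z+\varepsilon$ and $\tilde z+\tilde\varepsilon$ have the same law, then at least one of the following holds:*

- *(I) for some $c\in\mathbb R^M$, $\tilde z$ has the law of $z+c$ and $\tilde\varepsilon$ has the law of $\varepsilon-c$;*
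- *(II) $\Phi_{\tilde z}\mid\Phi_\xi$ and $\Phi_z\mid\Phi_{\tilde\xi}$.*

*If both models satisfy (R1), or both satisfy (R2), or both satisfy (R3), then (I) holds.*

Alternative (II) says that each signal is a factor of the other model's remainder. It cannot be dropped, since one may take $\xi=\tilde z$ and $\tilde\xi=z$ for two independent regular signals. The same example shows that the inequality in (R2) must be strict, and that $o(c_n)$ in (R3) cannot be replaced by $O(c_n)$.

The proof also constrains competitors that are not regular. If $\tilde\xi=0$ and $\tilde z$ is any light-tailed process, then $\Phi_z\mid\Phi_{\tilde z}$. Every such explanation of the data has the true signal as a factor.

When several signals are present, all of them are identifiable.

**Theorem 3.** *Let $x=z^1+\dots+z^J+\delta+\gamma$, with independent terms and each $z^j$ regular. Among representations of this form, the law of $x$ determines $J$, and it determines the laws of $z^1,\dots,z^J$ up to order and translations.*

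The laws of the $z^j$ need not be distinct, and $J$ may exceed $M$.

### 4.3 Applications to SNICA

**Assumptions (C1), (C2) and (C4).** These are easy to check when $f$ is bounded and continuous. Then (C1) is automatic and (C2) is inherited from $s$. A bounded variable has no Gaussian factor. So (C4) holds if the finite-dimensional laws of $s$ have full support and $f(S)$ lies in no affine hyperplane.

**Assumption (C3).** This plays the role of (A2) in Hälvä et al. (2021). It holds generically for general temporal and spatial sources.

Let $S$ be a product of nondegenerate closed intervals, possibly unbounded. Let $\mathcal F$ be a separable Banach space continuously embedded in $C_b(S,\mathbb R^M)$, whose uniform closure contains all compactly supported continuous maps. For compact $S$ one may take $\mathcal F=C^2(S,\mathbb R^M)$.

**Theorem 4.** *Let $M\ge2$. Let $s$ be a stationary process satisfying (C2), such that every finite block $s_B$ has a positive density on $S^B$ and the values at neighbouring sites are dependent. Then $(f(s_t))_t$ is regular for all $f\in\mathcal F$ outside a set that is meagre, and null for every Gaussian measure with full support in $\mathcal F$.*

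Thus an arbitrarily small random perturbation of any $f\in\mathcal F$ almost surely gives a regular signal. Subject to the stated conditions, the sources may be autoregressive, hidden Markov, switching linear or random fields.

For Markov sources there is an explicit criterion, which also allows $M=1$ and unbounded $f$.

**Theorem 5.** *Let $s$ be a stationary Markov chain with marginal law $\mu$ and transition operator $P$ on $L^2(\mu)$. Suppose $z=f(s)$ is light-tailed.*

1. *If $P$ has dense range, and the functions $1$ and $P^kf_j$ ($k\ge0$, $j\le M$) span a dense subspace, then $\Sigma=\emptyset$.*
2. *Suppose $S$ is compact and $P$ is compact, self-adjoint and injective, with simple eigenvalues. Then $\Sigma=\emptyset$ whenever $\int f\varphi\,d\mu\neq0$ for every nonconstant eigenfunction $\varphi$. This holds for Lebesgue-almost all weights and biases of any fully connected tanh network with at least one hidden layer and an affine output.*

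Combining Theorem 2 with the demixing result of Section 2 identifies the full model.

**Corollary.** *Suppose two models (1)–(2) have regular signals, satisfy (B), and satisfy the same one of (R1)–(R3). If their observations have the same law, then after a translation they have the same noise law, and the same demixing function up to permutation and coordinate-wise transformations.*

## 5 Examples

**A complete model.** Let the $N\ge2$ components be independent stationary Markov chains on $[0,1]$ with transition density $1+\kappa(2a-1)(2b-1)$, where $0<\kappa<1$. The mixed derivative in (B) is
$$4\kappa\,\big(1+\kappa(2a-1)(2b-1)\big)^{-2},$$
which has no zero and is nowhere a product. Theorem 4 applies. Hence almost every $C^2$ embedding $f$ gives a model to which the Corollary applies.

**Noise with shorter memory.** Let the components be stationary reflected Brownian motions on $[0,\pi]$ with generators $D_i\,\partial^2$, sampled at integer times. The eigenvalues $\exp(-\sum_iD_ik_i^2)$ are simple if the $D_i$ are rationally independent. A continuous $f$ then gives a regular signal if none of its nonconstant cosine coefficients is the zero vector and $f(S)$ lies in no hyperplane.

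With $t_n=n$, condition (R3) admits every light-tailed $\xi$ whose maximal correlation across a gap of length $n$ is $o(e^{-n\min_i D_i})$. The whole law of the signal is identified, including the modes that decay faster than the noise.

**One sensor.** Take $N=M=1$ in the previous example, for instance with $f(s)=e^s$. By Theorem 3, any finite sum of independent signals of this kind, observed in coloured Gaussian and ARMA noise, has only one decomposition into regular signals.

## 6 Related work

The closest results are those of Hälvä et al. (2021) and Gassiat et al. (2020, 2022), from which we take the use of complex zeros and Hadamard factorization. They require the noise to split into known independent blocks. So do the later developments for spatial data (Hälvä et al., 2024), support estimation and repeated measurements (Capitao-Miniconi et al., 2023, 2024). Khemakhem et al. (2020) assume a known noise law. Zheng et al. (2025) allow non-additive noise, but need three groups of observations that are conditionally independent given the latent variable. Theorem 2 needs no independent or conditionally independent blocks.

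The idea that irreducible transforms make blind deconvolution unique comes from imaging (Lane and Bates, 1987). For finite arrays it rests on the generic irreducibility of polynomials (Hayes and McClellan, 1982). For continuous objects, irreducibility is sometimes taken as an assumption (Chen and Fiddy, 1994). These results do not apply to (1), where the same $f$ acts at every site and the joint law is far from generic. In probability, generic laws are indecomposable (Parthasarathy et al., 1962), but this does not give uniqueness: the convolution semigroup on the line has no primes (Ruzsa and Székely, 1985). This is why we work in $\mathcal O$.

Three tools in our proofs are classical. They are the finite-difference method of linear ICA (Kagan et al., 1973), the irreducibility of connected hypersurfaces with small singular sets, and the Bertini–Sard argument. To our knowledge, the use of mixing to connect the zero set is new, as are Theorems 1–5.

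**Limitations.** The noise is still additive and independent of the signal. Our assumptions on the signal include mixing and differ from (A1)–(A3), so Theorem 2 does not contain the white-noise theorem. Uniqueness holds among regular signals. Theorem 4 concerns bounded mixing functions, and its exceptional set depends on the source law. The quotients in (II) need not be transforms of probability laws. Finally, we identify laws rather than sample paths, and we give no estimator or rate.

## 7 Conclusion

White noise is not needed for the identifiability of structured nonlinear ICA. A generic nonlinear mixture of dependent sources is prime, so it can be confused only with noise that has another whole signal as a factor. This gives identifiability under a broad class of coloured noises, and unique decomposition of superposed signals.

## A Appendix

### A.1 Preliminaries

For light-tailed $y$, Jensen's inequality gives

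$$\mathbb E\exp\Big(\sum_t|u_t||y_t|\Big)\le\sup_t\mathbb E e^{\|u\|_1|y_t|}. \tag{3}$$

Hence $\Phi_y$ extends to $\ell^1$, is Lipschitz on bounded sets, and is entire on finite-dimensional subspaces.

For a holomorphic function $F$, write $\operatorname{Sing}F=\{F=0,\ \nabla F=0\}$. Dimensions are complex, and a set has infinite codimension at points outside it. We use the following facts about analytic sets (Chirka, 1989).

- **(F1)** An analytic set $X$ has codimension at least $k$ at $u\in X$ if and only if $u$ is isolated in $X\cap(u+\Lambda)$ for some $k$-dimensional subspace $\Lambda$.
- **(F2)** Let holomorphic maps $G_n$ converge locally uniformly to $G$, and let $u_n\to u$. If $\{G=0\}$ has codimension at least $k$ at $u$, then so does $\{G_n=0\}$ at $u_n$ for large $n$. Indeed, $G_n$ has no zero on a small sphere about $u_n$ in $u_n+\Lambda$, and a compact analytic subset of a ball is finite.
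- **(F3)** Analytic sets are locally path connected, and decreasing sequences of them stabilize on compact sets. Their irreducible components form a locally finite family. Two distinct components of a hypersurface $\{F=0\}$ meet only inside $\operatorname{Sing}F$, and their intersection has codimension two at each of its points.
- **(F4)** Given a holomorphic map, an analytic set is a countable union of connected complex submanifolds on each of which the map has constant rank.

We also use two facts in one variable (Boas, 1954; Levin, 1996).

- **(F5)** An entire quotient of functions of order at most $\rho$ has order at most $\rho$. An entire quotient of functions of exponential type has exponential type. A zero-free entire function of order less than $3$ is the exponential of a polynomial of degree at most $2$. A function of exponential type zero that is bounded on $\mathbb R$ is constant.
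- **(F6)** Let $\nu\ne0$ be a finite signed measure whose support has convex hull $[a,b]$. Its Laplace transform $\hat\nu$ has $(b-a)r/\pi+o(r)$ zeros in $|\lambda|\le r$. Moreover, $r^{-1}\log|\hat\nu(re^{i\vartheta})|\to\max(a\cos\vartheta,b\cos\vartheta)$ for almost every $\vartheta$.

If $z$ is regular, then

$$\lambda\mapsto\Phi_z(\lambda h)\ \text{ has a zero, for every nonzero real }h\in\ell^1. \tag{4}$$

Otherwise (3), (C1) and (F5) would make $\langle h,z\rangle$ Gaussian or constant, contrary to (C4).

### A.2 Proof of Theorem 1

Write $\Phi=\Phi_z$, and put

$$\mathcal Z=\{u\in E:\Phi(u)=0\},\qquad \mathcal Z_B=\mathcal Z\cap E_B,\qquad \Sigma_B=\operatorname{Sing}(\Phi|_{E_B}).$$

By (4), $\mathcal Z$ is nonempty.

**Step 1: for compact $\mathcal K\subset\mathcal Z_{B_0}$ and all sufficiently large $B$, the set $\Sigma_B$ has codimension at least three at every point of $\mathcal K$.**

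If $u\notin\Sigma$, then $u\notin\Sigma_B$ for large $B$. If $u\in\Sigma$, take $\Lambda$ from (C3). For large $B$ the sets $\Sigma_B\cap(u+\Lambda)$ decrease to $\Sigma\cap(u+\Lambda)$. By (F3), $u$ is eventually isolated in them, so (F1) gives the bound at $u$.

By (F2) the bound holds near $u$. By (F1) it persists for $B'\supset B$, because $\Sigma_{B'}\cap E_B\subset\Sigma_B$. Compactness finishes this step.

**Step 2: if $G\in\mathcal O$ vanishes on $\mathcal Z$, then $\Phi\mid G$.**

Let $u\in\mathcal Z_B$, and choose $B'\supset B$ as in Step 1. The germ of $\Phi|_{E_{B'}}$ at $u$ has no repeated factor, since such a factor would put a hypersurface inside $\Sigma_{B'}$. By the analytic Nullstellensatz, $G/\Phi$ is holomorphic near $u$ in $E_{B'}$, and hence in $E_B$.

So $G/\Phi$ extends to an entire function on each $E_B$. These extensions are consistent, because $\Phi(0)=1$ makes $\{\Phi\neq0\}$ dense in each $E_B$.

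**Step 3: any two points of $\mathcal Z$ are joined by a path in some $\mathcal Z_B$.**

Call $a\in\mathcal Z$ *simple* if $\partial_e\Phi(a)\ne0$ for some $e\in E$. By Step 1 and local path connectedness, every zero is joined to a simple one. It therefore suffices to consider simple zeros $a,a'$, with corresponding directions $e,e'$.

Put
$$A(\lambda)=\lambda a+\lambda(\lambda-1)(e-a),\qquad \phi(\lambda)=\Phi(A(\lambda)).$$
The curve $A$ passes through $0$ at $\lambda=0$, and through $a$ with velocity $e$ at $\lambda=1$. Thus $\phi(0)=1$ and $\phi$ has a simple zero at $1$. Define $\tilde A$ and $\psi$ in the same way from $a',e'$.

Let $T_n$ be the shift by $\tau_n$, and set
$$G_n(\lambda,\lambda')=\Phi\big(A(\lambda)+T_n\tilde A(\lambda')\big).$$
By (C2) and the uniform integrability given by (3), $G_n(\lambda,\lambda')\to\phi(\lambda)\psi(\lambda')$ pointwise. The sequence is locally bounded, so the convergence is locally uniform. By stationarity, $G_n(1,0)=G_n(0,1)=0$. We join these two points in $\{G_n=0\}$ for all large $n$.

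Choose $r>0$ such that $1$ is the only zero of $\phi$ and of $\psi$ in $|\lambda-1|\le3r$. Write $\lambda=1+v+w$ and $\lambda'=1+v-w$, and let
$$W=\{|v|<2r,\ |w|\le r\}.$$
For $|w|\le r$, the limit $\phi\psi$ has exactly the two zeros $v=\pm w$ in $|v|\le2r$. By Rouché's theorem, for large $n$ the function $G_n$ has exactly two zeros $v_1(w),v_2(w)$ in $|v|<2r$, counted with multiplicity.

By the residue formula for power sums of zeros, $(v_1-v_2)^2$ is holomorphic in $w$ and converges uniformly to $4w^2$. It therefore vanishes at some $w_0$ with $|w_0|<r$. There is a single zero of $G_n$ in $W$ above $w_0$. Every other zero in $W$ is joined to it by following a root continuously along the segment from $w$ to $w_0$. So $\{G_n=0\}\cap W$ is path connected.

Next take a path from $0$ to $1+r$ that avoids the zeros of $\psi$. For large $n$ and all $\lambda'$ on this path, Rouché's theorem gives exactly one zero of $G_n(\cdot,\lambda')$ in $|\lambda-1|<r$. This zero depends continuously on $\lambda'$ and equals $1$ at $\lambda'=0$. At the end of the path, $|v|<r$ and $|w|<r$. Hence $(1,0)$ is joined to a zero in $W$. By symmetry, so is $(0,1)$.

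We have shown that $a$ is joined to $T_na'$ for all large $n$. Applied to the pair $(a',a')$, the same argument joins $a'$ to $T_na'$. Hence $a$ is joined to $a'$, and the path involves only finitely many sites.

**Step 4: conclusion.**

Suppose $\Phi$ divides $G_1G_2$ but neither factor. By Step 2 there are $a_1,a_2\in\mathcal Z$ with $G_i(a_i)\neq0$. Join them by a path $\Gamma$ as in Step 3, and choose $B$ as in Step 1 with $\mathcal K=\Gamma$.

Let $X_1$ be the union of the irreducible components of $\mathcal Z_B$ on which $G_1$ vanishes identically. Let $X_2$ be the union of the others, so that $G_2$ vanishes on $X_2$. These closed sets cover $\Gamma$, and $a_i\notin X_i$. Hence $\Gamma$ contains a point of $X_1\cap X_2$.

Two distinct components pass through that point. By (F3), $\Sigma_B$ has codimension at most two there, a contradiction. ∎

### A.3 Removing linear noise

**Lemma 1.** *A linear noise is a finite sum of independent processes $\delta^j$ with the following properties. The series $\langle h,\delta^j\rangle$ converges absolutely a.s. for every $h\in\ell^p$, and $\langle h_j,\delta^j\rangle=0$ for some nonzero real $h_j\in\ell^p$.*

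*Proof.* For $p>0$, the sum $\sum_{t,k}|h_t||A_{t-k}||\eta_k|$ has a finite $p$th moment, by subadditivity of $r\mapsto r^p$. For $p=0$ the sum is finite. This gives convergence and justifies rearrangement.

Real scalar $\ell^p$ is a commutative ring with unit under convolution. Over such a ring, a homogeneous linear system with more unknowns than equations has a nonzero solution. To obtain one, take a nonzero minor of maximal size, adjoin a column, and use the cofactors. If the matrix is zero, any vector works.

If $K<M$, the requirement $\sum_tA_{t-k}^\top h_t=0$ for all $k$ consists of $K$ convolution equations in $M$ unknown sequences. It has a nonzero solution.

If the $\eta_k$ are independent, choose $q$ with $q^dM>K$, and split the sum over $k$ into residue classes modulo $q\mathbb Z^d$. The pieces are independent. For one piece, we need $\sum_tA_{t-k}^\top h_t=0$ only for $k$ in its class. These are $K$ convolution equations in the $q^dM$ scalar sequences obtained by restricting $h$ to the residue classes. Again there is a nonzero solution. ∎

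**Lemma 2.** *Let $y,\tilde y$ be light-tailed, and let $\delta,\tilde\delta$ be linear noises independent of them. Suppose $y+\delta$ and $\tilde y+\tilde\delta$ have the same law. If $z$ is regular and $\Phi_z\mid\Phi_y$, then $\Phi_z\mid\Phi_{\tilde y}$.*

*Proof.* By Lemma 1, write $\delta=\sum_{j\le m_0}\delta^j$ and $\tilde\delta=\sum_{m_0<j\le m}\delta^j$. For real $v\in\ell^p$, put $\chi_j(v)=\mathbb Ee^{i\langle v,\delta^j\rangle}$. Then
$$\Phi_y(iv)\prod_{j\le m_0}\chi_j(v)=\Phi_{\tilde y}(iv)\prod_{j>m_0}\chi_j(v),$$
and $\chi_j$ is invariant under translation along $h_j$.

For $I\subset\{1,\dots,m\}$ put $h_I(\lambda)=\sum_{j\in I}\lambda_jh_j$. Take real $v\in E_B$ and $\lambda\in\mathbb R^m$ so small that no factor vanishes at any $v+h_I(\lambda)$. Evaluate the identity at these points, raise it to the power $(-1)^{|I|}$, and multiply over $I$. Each $\chi_j$ cancels between $I$ and $I\cup\{j\}$. Clearing denominators and continuing analytically gives

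$$\prod_IG_I(u+h_I(\lambda))=\prod_I\tilde G_I(u+h_I(\lambda)),\qquad u\in E,\ \lambda\in\mathbb C^m. \tag{5}$$

Here $(G_I,\tilde G_I)$ is $(\Phi_y,\Phi_{\tilde y})$ for even $|I|$, and $(\Phi_{\tilde y},\Phi_y)$ for odd $|I|$.

For fixed $\lambda$, every factor belongs to $\mathcal O$, and the left side contains $\Phi_y(u)$. By Theorem 1, some factor on the right vanishes on $\mathcal Z$. Thus the finitely many closed sets
$$\{\lambda:\ \tilde G_I(u+h_I(\lambda))=0\text{ for all }u\in\mathcal Z\}$$
cover $\mathbb C^m$. One of them has an interior point, and so equals $\mathbb C^m$ by the identity theorem.

Suppose the corresponding $I$ contains an index $j$. Then $\tilde G_I$ vanishes on $\mathcal Z+\mathbb Ch_j$. Let $h^{(n)}\to h_j$ in $\ell^1$ be finite truncations. By (4) and Hurwitz's theorem, there is a bounded sequence $\zeta_n$ with $\zeta_nh^{(n)}\in\mathcal Z$. Then
$$0=\tilde G_I(\zeta_nh^{(n)}-\zeta_nh_j)\longrightarrow\tilde G_I(0)=1,$$
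which is absurd. So $I=\emptyset$, and $\Phi_{\tilde y}$ vanishes on $\mathcal Z$. Step 2 of Section A.2 concludes the proof. ∎

### A.4 Proofs of Theorems 2 and 3

**Lemma 3.** *If $z,\tilde z$ are regular and $\Phi_z\mid\Phi_{\tilde z}$, then $\tilde z$ has the law of $z+c$ for some $c$.*

*Proof.* Write $\Phi_{\tilde z}=\Phi_z\Psi$. The prime $\Phi_{\tilde z}$ cannot divide $\Psi$, since $\Phi_z$ would then be invertible. So it divides $\Phi_z$, and $\Psi$ has no zero.

For real $h\in E$, (F5) gives $\Psi(\lambda h)=e^{a\lambda+b\lambda^2}$. Here $a$ and $2b$ are the differences of the means and variances of $\langle h,\tilde z\rangle$ and $\langle h,z\rangle$. If $b\ne0$, one of these two variables has a Gaussian factor, contrary to (C4). So they have the same law after centring. The Cramér–Wold theorem gives the claim with $c=\mathbb E\tilde z_0-\mathbb Ez_0$. ∎

**Lemma 4.** *If a regular $z$ and a light-tailed $\xi$ satisfy (R3), then $\Phi_z\nmid\Phi_\xi$.*

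*Proof.* Centre both processes, which does not affect divisibility. Pass to a subsequence along which $c_n$ is attained at a fixed entry $(i,j)$. By a diagonal argument, we may assume that for each $B$ the variables $c_n^{-1}\mathbb E[z^{(j)}_{t_n}\mid z_B]$ converge weak* in $L^\infty$ to some $\psi_B$. Write $\psi_0$ for $\psi_{\{0\}}$. Then
$$\mathbb E\psi_0=0,\qquad |\mathbb E[\psi_0z_0^{(i)}]|=1.$$

Let $\partial_n$ denote differentiation in the $j$th coordinate of $u_{t_n}$. Then $c_n^{-1}\partial_n\Phi_z$ converges pointwise to a function $D\in\mathcal O$, given on $E_B$ by $D(u)=\mathbb E[\psi_Be^{\langle u,z\rangle}]$. By Cauchy–Schwarz, $c_n^{-1}\partial_n\Phi_\xi\to0$ locally uniformly on each $E_B$.

Suppose $\Phi_\xi=\Phi_z^m\Psi$ with $m\ge1$ maximal. A maximal $m$ exists, because $\Phi_\xi$ has zeros of finite order on a line through $0$ and a point of $\mathcal Z$. Since simple zeros exist, we can choose $e$ with $\Phi_z\nmid\partial_e\Phi_z$.

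Let $u\in\mathcal Z$ satisfy $\Psi(u)\,\partial_e\Phi_z(u)\neq0$. For a small $r$ that does not depend on $n$,
$$\frac1{2\pi i}\oint_{|\lambda|=r}\frac{\partial_n\Phi_\xi}{\Phi_\xi}(u+\lambda e)\,d\lambda=m\,\frac{\partial_n\Phi_z(u)}{\partial_e\Phi_z(u)}.$$
The left side is $o(c_n)$, so $D(u)=0$. Hence $D\,\Psi\,\partial_e\Phi_z$ vanishes on $\mathcal Z$. By Step 2 of Section A.2 and primality, $\Phi_z\mid D$.

For real $h$ supported at site $0$, the function $R(\lambda)=D(\lambda h)/\Phi_z(\lambda h)$ is therefore entire of exponential type. Its numerator is the Laplace transform of a signed measure carried by the support of $\langle h,z\rangle$. If $R\not\equiv0$, then (F6) shows that its indicator is nonpositive almost everywhere. Indicators are continuous, so $R$ has type zero.

On the real line, $|R|\le\|\psi_0\|_\infty$. By (F5), $R$ is constant and equals $R(0)=0$. Differentiating $D(\lambda h)=0$ at $\lambda=0$ for every such $h$ gives $\mathbb E[\psi_0z_0]=0$, a contradiction. ∎

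**Proof of Theorem 2.** Apply Lemma 2 to $y=z+\gamma+\xi$ and $\tilde y=\tilde z+\tilde\gamma+\tilde\xi$. It gives
$$\Phi_z\mid\Phi_{\tilde z}\Phi_{\tilde\gamma}\Phi_{\tilde\xi}.$$
An infinitely divisible law with all exponential moments has a zero-free Laplace transform (Sato, 1999, Theorem 25.17). So $\Phi_z$ divides $\Phi_{\tilde z}$ or $\Phi_{\tilde\xi}$. Regularity of $\tilde z$ has not been used so far.

If $\Phi_z\mid\Phi_{\tilde z}$, Lemma 3 identifies the signal law up to translation. The characteristic function of each block $z_B$ is analytic, hence nonzero on a dense set. Cancelling it identifies the noise law, and (I) holds. So if (I) fails, then $\Phi_z\mid\Phi_{\tilde\xi}$, and by symmetry $\Phi_{\tilde z}\mid\Phi_\xi$. This is (II).

It remains to exclude (II) in the three cases.

- Under (R1), it would give $\Phi_z\mid1$, which contradicts (4).
- Under (R2), count zeros on the lines $\mathbb Ch$, with $h$ real and supported at site $0$. By (F6), $\Phi_z\mid\Phi_{\tilde\xi}$ makes the support of $\tilde\xi_0$ at least as wide as that of $z_0$ in every direction. Writing $\operatorname{diam}$ for the diameter of the support, (II) gives the contradiction
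$$\operatorname{diam}z_0\le\operatorname{diam}\tilde\xi_0<\operatorname{diam}\tilde z_0\le\operatorname{diam}\xi_0<\operatorname{diam}z_0 .$$
- Under (R3), we may exchange the models and pass to a subsequence so that $\tilde c_n\le c_n$. Then $(z,\tilde\xi)$ satisfies (R3), and Lemma 4 contradicts (II). ∎

**Proof of Theorem 3.** Take two representations, and suppose the first has $J\ge1$. By Lemma 2, $\Phi_{z^1}$ divides $\Phi_{\tilde\gamma}\prod_k\Phi_{\tilde z^k}$. Since $\Phi_{\tilde\gamma}$ has no zero, $\Phi_{z^1}$ divides some $\Phi_{\tilde z^k}$. By Lemma 3, these two signals have the same law up to translation. Cancel their characteristic functions, absorb the translation into $\tilde\gamma$, and repeat. By symmetry, both lists are exhausted at the same step. ∎

### A.5 Proof of Theorem 4

**Lemma 5.** *Let $Q$ be an irreducible polynomial that is linear and homogeneous in each of $b\ge2$ groups of variables $X_t=(X_{t,c})_c$. Then $\operatorname{Sing}Q$ has codimension at least three.*

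*Proof.* For each $t$ write $Q=\sum_cX_{t,c}Q_{t,c}$, where the $Q_{t,c}$ do not involve $X_t$. By irreducibility they have no common factor. So their common zero set $Y_t$ has codimension at least two. Each component of $Y_t$ is invariant under translations of $X_t$.

Now $\operatorname{Sing}Q=\bigcap_tY_t$. A component of this set of codimension at most two would be a component of every $Y_t$. It would then be invariant under all translations, which is impossible. ∎

Fix a cube $B\subset\mathbb Z^d$ with $b\ge2$ sites. Let $U\subset E_B$ be the open set where the vectors $u_t$, $t\in B$, are distinct and nonzero. For bounded measurable $f:S\to\mathbb C^M$, put
$$L(u,f)=\mathbb E\exp\sum_{t\in B}u_t^\top f(s_t).$$
We say that a finite family $e=(e_1,\dots,e_n)$ is *good at* $(u,f)$ if $\operatorname{Sing}$ of the function $\theta\mapsto L(u,f+\theta\cdot e)$ on $\mathbb C^n$ has codimension at least three at $\theta=0$. By (F1), goodness survives enlarging the family. By (F2), it is an open condition in $(u,f)$.

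**Lemma 6.** *Let $H$ be a dense subspace of $\mathcal F$. For all $u\in U$ and $f\in\mathcal F$, some finite family in $H$ is good at $(u,f)$.*

*Proof.* Let $\mu$ be the law of $s_0$. Let $\omega$ be the density of $s_B$ with respect to $\mu^{\otimes B}$, multiplied by $\prod_te^{u_t^\top f(s_t)}$.

Every bipartition of $B$ separates two neighbouring sites, and these are dependent. Hence $\omega$ is not a product across any bipartition. For each bipartition, this is witnessed by a nonzero $2\times2$ determinant of integrals of $\omega$ over measurable rectangles. Choose a finite partition $S_1,\dots,S_m$ of $S$ that refines all sides of these rectangles, and set
$$Q(X)=\int\omega\,\prod_{t\in B}\Big(\sum_cX_{t,c}\mathbf 1_{S_c}(s_t)\Big)\,d\mu^{\otimes B}.$$
Any factorization of a multilinear form splits its groups of variables into two sets. The determinants exclude this, so $Q$ is irreducible and Lemma 5 applies.

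The same function $f$ acts at all sites, so we cannot vary the groups $X_t$ separately. We use rapidly oscillating perturbations of $f$ to obtain the same effect in the limit.

Choose $v\in\mathbb R^M$ such that the numbers $a_t=u_t^\top v$ are distinct and nonzero. For $\theta=(\theta_{c,j})\in\mathbb C^{m\times3b}$, define
$$X_{t,c}(\theta)=\frac1{3b}\sum_{j=1}^{3b}e^{a_t\theta_{c,j}}.$$
The Jacobian is block diagonal, with one $b\times3b$ block for each $c$. The functions $\zeta\mapsto a_te^{a_t\zeta}$ are linearly independent. So the determinant of any $b$ columns of a block is a nonzero entire function of the corresponding $b$ variables.

A block can lose rank only if three such determinants, in disjoint sets of variables, all vanish. Hence $X$ is a submersion outside a set of codimension at least three. Where it is a submersion, $\operatorname{Sing}(Q\circ X)$ is the preimage of $\operatorname{Sing}Q$. Therefore $\operatorname{Sing}(Q\circ X)$ has codimension at least three everywhere.

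The measure $\mu$ has no atoms. Divide the intersection of $S_c$ with each dyadic cube of side $2^{-k}$ into $3b$ parts of equal mass, and let $S^k_{c,j}$ be the union of the $j$th parts. As $k\to\infty$,
$$\mathbf 1_{S^k_{c,j}}\to\frac{\mathbf 1_{S_c}}{3b}\qquad\text{weak* in }L^\infty(\mu).$$
With $e^k_{c,j}=v\mathbf 1_{S^k_{c,j}}$, it follows that
$$\exp\big(u_t^\top(\theta\cdot e^k)\big)=\sum_{c,j}e^{a_t\theta_{c,j}}\mathbf 1_{S^k_{c,j}}\ \longrightarrow\ \sum_cX_{t,c}(\theta)\mathbf 1_{S_c}\qquad\text{weak*}.$$
Approximating $\omega$ in $L^1$ by finite sums of products gives $L(u,f+\theta\cdot e^k)\to Q(X(\theta))$. These entire functions are locally bounded, so they converge locally uniformly together with their gradients. By (F2), the family $e^k$ is good for some $k$.

Finally, each $e^k_{c,j}$ is a $\mu$-a.e. limit of a uniformly bounded sequence in $H$, by the density assumption on $\mathcal F$. Dominated convergence and (F2) give a good family in $H$. ∎

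**Proof of Theorem 4.** Call a closed set $\mathcal C\subset\mathcal F$ *thin* if it has the following property. For every dense subspace $H$ and every $f_0$, there are a neighbourhood $\mathcal N$ of $f_0$ and a finite-dimensional subspace $V\subset H$ such that $\mathcal C\cap\mathcal N$ is Lebesgue-null in every translate of $V$.

A thin set is nowhere dense. It is also null for every Gaussian measure of full support. Indeed, take $H$ to be the Cameron–Martin space, which is dense. The measure is then a mixture of nondegenerate Gaussians on the translates of $V$ (Bogachev, 1998), and countably many neighbourhoods $\mathcal N$ cover $\mathcal F$.

So it suffices to cover the non-regular $f$ by countably many thin sets. Conditions (C1) and (C2) hold for every $f\in\mathcal F$.

*Condition (C4).* Fix $M+1$ distinct points of $S$. The set of $f$ whose values there are affinely dependent is thin, as one sees by choosing $V$ on which evaluation at these points is surjective.

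Take any other $f$ and any nonzero real $h\in\ell^1$. Then some function $h_t^\top f$ is nonconstant. Positivity of the block densities, together with the uniformly small tails of the series, shows that $\langle h,z\rangle$ is nonconstant. Being bounded, it has no Gaussian factor.

*Condition (C3).* Write $\Sigma_B(f)=\operatorname{Sing}L(\cdot,f)$. The complement of $U$ is a finite union of linear subspaces of codimension $M\ge2$. Since $L(0,f)=1$, the function $L(\cdot,f)$ vanishes identically on none of them. Hence $\Sigma_B(f)\setminus U$ has codimension at least three.

For compact $\mathcal K\subset U$, let $\mathcal C_{\mathcal K}$ be the set of $f$ for which $\Sigma_B(f)$ has codimension at most two at some point of $\mathcal K$. It is closed by (F2). We show that it is thin.

Fix $H$ and $f_0$. By Lemma 6 and compactness, a single family $e=(e_1,\dots,e_n)$ in $H$ is good throughout $U'\times\mathcal N'$. Here $U'\supset\mathcal K$ is open, and $\mathcal N'$ is an open neighbourhood of $f_0$ in the complexification of $\mathcal F$.

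Fix a real $f\in\mathcal N'$. Consider $F(u,\theta)=L(u,f+\theta\cdot e)$ on the open set where $u\in U'$ and $f+\theta\cdot e\in\mathcal N'$. By goodness and (F1), the set
$$Y=\{F=0,\ \nabla_\theta F=0\}$$
has codimension at least three.

By (F4), decompose $\{F=0,\ \nabla_uF=0\}$ into countably many complex manifolds on which the projection to $\theta$ has constant rank. There are two kinds of pieces.

- If the rank is less than $n$, the image is a countable union of complex submanifolds of dimension less than $n$. It meets $\mathbb R^n$ in a null set.
- If the rank is $n$, differentiating $F=0$ along the piece gives $\nabla_\theta F=0$. The piece lies in $Y$, so its fibres over $\theta$ have dimension at most $Mb-3$.

Thus, for almost every real $\theta$ in the domain, $\Sigma_B(f+\theta\cdot e)\cap U'$ has codimension at least three. This proves that $\mathcal C_{\mathcal K}$ is thin.

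Now remove the sets $\mathcal C_{\mathcal K}$ for all cubes $B$ and for countably many $\mathcal K$ exhausting each $U$. For the remaining $f$, every such $\Sigma_B(f)$ has codimension at least three. Since $\Sigma\cap E_B\subset\Sigma_B(f)$, condition (C3) follows from (F1). ∎

### A.6 Proof of Theorem 5

For part 1, let $u\in\Sigma$. By stationarity, we may assume that $u$ is supported in $\{1,\dots,b\}$. Put $g_t=e^{u_t^\top f}$, and define $\alpha_t\in L^2(\mu)$ by
$$\alpha_t(s_t)=\mathbb E[g_1(s_1)\cdots g_t(s_t)\mid s_t].$$
The Markov property gives $\alpha_1=g_1$ and $\alpha_{t+1}=g_{t+1}P^*\alpha_t$. The $g_t$ vanish nowhere and $P^*$ is injective, so $\alpha_b\ne0$.

On the other hand, $u\in\Sigma$ gives $\int\alpha_b\,d\mu=0$ and
$$\int\alpha_b\,P^kf_j\,d\mu=\mathbb E\big[z^{(j)}_{b+k}e^{\langle u,z\rangle}\big]=0\qquad\text{for all }k\ge0,\ j\le M.$$
By density $\alpha_b=0$, a contradiction.

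For part 2, the range of $P$ is dense because $P$ is self-adjoint and injective. The closed span in part 1 is invariant under $P$, and hence under its spectral projections. It therefore contains each eigenfunction $\varphi$ with $\int f\varphi\,d\mu\ne0$, as well as the constants. Under the stated condition it is all of $L^2(\mu)$.

For a tanh network $f_\theta$ on the compact set $S$, the map $\theta\mapsto\int f_\theta\varphi\,d\mu$ is real analytic. Keeping one unit in each hidden layer, the network realizes every function $g(w^\top s+c)$ in one output coordinate, where $g$ is an iterate of tanh. Since $g$ is continuous, bounded and nonconstant, these functions span a dense subspace of $C(S)$ (Hornik, 1991). So the analytic map is not identically zero, and its zero set is null. There are countably many eigenvalues, which completes the proof. ∎
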